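# Memory Required to Differentiate Noisy Sampled Signals with Best or Near-Best Worst-Case Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the memory needed to differentiate a sampled signal with known noise bound $N$ and second-derivative bound $L$. The best worst-case accuracy is known to be attainable from a fixed number $K$ of past samples. It is shown that a recursive differentiator with continuous state update, even a nonlinear and time-varying one, needs $K$ real states to attain it. The only exception is a discrete set of sampling periods, for which the minimum is exactly $\lfloor K/2\rfloor+1$. With $n$ states and vanishing sampling period, the best accuracy is $2\sqrt{NL}\,(1+\frac{1}{8n^2}+O(n^{-3}))$, and a difference quotient of held samples is optimal to within one state. For signals with bounded range and fast sampling, a relative accuracy loss $\varepsilon$ requires, and can be obtained with, order $\varepsilon^{-1/2}$ bits of state besides a clock.

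## I. Introduction

A real-time differentiator has to condense past measurements into its state. Linear high-gain observers [1] and sliding-mode differentiators [2] use two states for this purpose. For noise bounded by $N$ and a second derivative bounded by $L$, their worst-case errors exceed the limit $2\sqrt{NL}$ imposed by causality.

Haimovich, Seeber, Aldana-López, and Gómez-Gutiérrez [3] found the best worst-case accuracy obtainable from samples with period $T$. They attained it with linear programs that use the current measurement and $K\approx(2/T)\sqrt{N/L}$ past ones. A difference quotient over the same window has the same worst-case accuracy [4]. This removes the optimization but not the buffer, which grows without bound as $T\to0$. Optimal exact differentiators, which do not need to know $N$, have since been obtained for first [4], [5] and arbitrary order [6].

The lower bounds in [3]–[6] do not take memory into account, while the error analyses in [1], [7] concern particular observers. These works leave open whether some nonlinear or time-varying observer with few states can replace the buffer. In stochastic filtering, a question of this type was answered negatively for the cubic sensor [8].

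The present paper determines the exact number of continuously updated states needed for the accuracy of [3]. For vanishing sampling period, it determines the whole trade-off between states and accuracy to within one state. It also finds the order of the number of bits needed by a finite-state differentiator.

The lower bounds use the antipodal argument from the theory of nonlinear widths [9] and, as in [10], a family of disjoint bumps. The specific step is to fit the bumps to the extremal signal so tightly that the leading constant is exact. The finite-state construction relies on counting convex lattice chains, cf. [11]. The rate $n^{-2}$ is familiar from positive polynomial operators [12] and from rational approximations of a delay [13], but the lower bound here assumes neither linearity nor positivity.

**Notation:** $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Rounding down and up are written $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$, and $f^{(i)}$ is the $i$-th derivative of $f$. The boundary of the cube $[-1,1]^{n+1}$ is denoted by $\Sigma_n$, and its points by $\theta=(\theta_0,\dots,\theta_n)$.

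## II. Problem Statement and Formulation

### A. Problem statement

Let $L,N,T>0$. A differentiable signal $f:[0,\infty)\to\mathbb R$ and a sequence $m$ form an *admissible pair* if $f^{(1)}$ has Lipschitz constant $L$ and
$$|m_k-f(kT)|\le N\quad\text{for all }k\in\mathbb N_0 .$$
A differentiator is a system
$$z_{k+1}=F_k(z_k,m_k),\qquad y_k=G_k(z_k,m_k)\tag{1}$$
with state set $Z$ and fixed initial state $z_0$. Two measures of its memory are considered:

- It *has $n\in\mathbb N$ states* if $Z=\mathbb R^n$ and every $F_k$ is continuous.
- It *has $\log_2|Z|$ bits* if $Z$ is finite. No regularity of $F_k$ is then required.

In both cases, the output maps $G_k$ and the dependence on $k$ are arbitrary. Thus a clock is available for free, and only the memory carried from one sample to the next is counted.

The differentiator *achieves accuracy $E$* if for every $\rho\ge0$ there is $k_0$ such that
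$$|y_k-f^{(1)}(kT)|\le E\quad\text{for all }k\ge k_0\tag{2}$$
holds for all admissible pairs with $|f(0)|,|f^{(1)}(0)|\le\rho$. It does so *on the range $R$* if (2) is required only when, in addition, $\sup|f|\le R$. The lower bounds below use only $\rho=0$, whereas the constructions have $k_0$ independent of $\rho$.

**Problem 1.** Find the least number $n^*(E)$ of states with which accuracy $E$ can be achieved, and the least number $B^*(E,R)$ of bits with which it can be achieved on the range $R$.

The infimum of the accuracies achievable with $n$ states is denoted by $E_n(L,N,T)$.

### B. Best accuracy with unlimited memory

Define
$$\kappa:=\frac2T\sqrt{\frac NL},\qquad h_o(\ell):=\frac{LT\ell}{2}+\frac{2N}{T\ell}=\sqrt{NL}\Big(\frac\ell\kappa+\frac\kappa\ell\Big),$$
and let $K\in\mathbb N$ be determined by $K(K-1)<\kappa^2\le K(K+1)$. Then $K$ minimizes $h_o$ over $\mathbb N$. By [3, Theorem 1], the least worst-case error of a causal differentiator at step $k\in\mathbb N$ is $h_o(\min\{k,K\})$. Hence only $E\ge h_o(K)$ is of interest.

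### C. Usable lags

The following estimate is standard, cf. [4, Lemma 4.3].

**Lemma 1.** Let $(f,m)$ be admissible, $1\le\ell\le k$, $\delta\ge0$, and $|\tilde m-f((k-\ell)T)|\le N+\delta$. Then
$$\Big|\frac{m_k-\tilde m}{\ell T}-f^{(1)}(kT)\Big|\le h_o(\ell)+\frac{\delta}{\ell T}.$$

*Proof.* Taylor's formula gives $|f(kT)-f((k-\ell)T)-\ell Tf^{(1)}(kT)|\le L\ell^2T^2/2$. Add the two measurement errors and divide by $\ell T$. ∎

For $E\ge h_o(K)$, let $0<\alpha\le\beta$ be the real solutions of $h_o(\ell)=E$, so that
$$\alpha+\beta=\frac{2E}{LT},\qquad\alpha\beta=\kappa^2 .\tag{3}$$
The integer lags with $h_o(\ell)\le E$ run from $a:=\lceil\alpha\rceil$ to $b:=\lfloor\beta\rfloor$, and $a\le K\le b$.

## III. Main Results

### A. A differentiator based on held samples

A stored sample can serve in the difference quotient for $b-a+1$ consecutive steps. It therefore suffices to retain one sample out of every $b-a+1$.

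> **Algorithm 1:** Estimation of $f^{(1)}(kT)$ with accuracy $E$.
>
> **Parameters:** $q:=b-a+1$, $n:=\lceil b/q\rceil$, and $z_0:=0\in\mathbb R^n$.
>
> **Input:** $k$, $m_k$, and $z_k=(z_{k,1},\dots,z_{k,n})$.
>
> 1. Let $\ell$ be the element of $\{a,\dots,b\}$ such that $q$ divides $k-\ell$.
> 2. Set $y_k:=(m_k-z_{k,\lceil\ell/q\rceil})/(\ell T)$.
> 3. If $q$ divides $k$, set $z_{k+1}:=(m_k,z_{k,1},\dots,z_{k,n-1})$. Otherwise, set $z_{k+1}:=z_k$.
>
> **Return:** $y_k$.

The register $z_{k,i}$ holds the retained sample whose age is between $(i-1)q+1$ and $iq$, once such a sample exists. For $k\ge a$, one has $k-\ell=q\lfloor(k-a)/q\rfloor\ge0$, and step 2 reads $m_{k-\ell}$. By Lemma 1, (2) holds with $k_0=a$ for all admissible pairs. By the result of [3] recalled above, no causal differentiator can guarantee the error bound $E$ earlier.

### B. Number of states and worst-case accuracy

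The first theorem compares Algorithm 1 with all differentiators having a continuous state update.

**Theorem 1.** Let $L,N,T>0$ and $E\ge h_o(K)$, and define
$$\underline n(E):=\Big\lceil\frac{a}{\lfloor\beta-\alpha\rfloor+1}\Big\rceil,\qquad\overline n(E):=\Big\lceil\frac{b}{b-a+1}\Big\rceil .$$
Then:

a) $\underline n(E)\le n^*(E)\le\overline n(E)$.

b) If $E=h_o(\ell)$ for some $\ell\in\mathbb N$, then $\overline n(E)\le\underline n(E)+1$.

c) For the best worst-case accuracy,
$$n^*(h_o(K))=\begin{cases}K&\text{if }\kappa^2<K(K+1),\\ \lfloor K/2\rfloor+1&\text{if }\kappa^2=K(K+1).\end{cases}$$

d) For fixed $L$, $N$, and $n$,
$$\liminf_{T\to0}\frac{E_n(L,N,T)}{\sqrt{NL}}\ge\sqrt{4+\frac1{n(n+1)}}\qquad(n\ge1),$$
$$\limsup_{T\to0}\frac{E_n(L,N,T)}{\sqrt{NL}}\le\sqrt{4+\frac1{n(n-1)}}\qquad(n\ge2).$$

Item c) shows that the buffer of [3] cannot be compressed at all, unless the lags $K$ and $K+1$ are equally good. Item b) gives, to within one, the number of states needed to match the worst-case accuracy of the linear programs with any shorter window $\ell$.

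In item d), the lower bound for $n$ states equals the upper bound for $n+1$ states. In the limit of fast sampling, all nonlinear processing is thus worth at most one register of Algorithm 1. Both bounds equal $2(1+\frac1{8n^2}+O(n^{-3}))$. In that limit, a relative loss $\varepsilon$ with respect to $2\sqrt{NL}$ corresponds to $(8\varepsilon)^{-1/2}+O(1)$ states.

**Remark 1.** Some regularity of $F_k$ is indispensable, because one real number can encode any finite list of samples. However, the bound $n\ge\underline n(E)$ remains valid for inclusions $z_{k+1}\in F_k(z_k,m_k)$, where $F_k$ is upper semicontinuous with nonempty compact convex values and (2) is required of every solution (see the Appendix). This covers explicit sliding-mode schemes with $\operatorname{sign}(0)=[-1,1]$.

**Remark 2.** Algorithm 1 depends on time only through $k \bmod q$. If this counter is stored as one more state, and the update is interpolated linearly between its integer values, the differentiator becomes time invariant with a continuous update.

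### C. Number of bits

Rounding the registers of Algorithm 1 gives a relative loss $\varepsilon$ with order $\varepsilon^{-1/2}\log(1/\varepsilon)$ bits. The second theorem, in which $\varepsilon=p^{-2}$, removes the logarithmic factor and shows that the resulting order is optimal.

**Theorem 2.** Let $R\ge4N$, let $p\in\mathbb N$ satisfy $6\le p\le\kappa$, and let $E=2(1+p^{-2})\sqrt{NL}$. Then $E\ge h_o(K)$ and
$$\frac{p-2}{4}\le\underline n(E)\le B^*(E,R)\le50p+4\log_2\frac{3p^2R}{N}.$$

For fixed $R/N$, a continuously updated real state is therefore worth only a bounded number of bits. The constants have not been optimized.

## IV. Proof of Theorem 1

The lower bound is first proved for normalized parameters. The idea is to write $n+1$ independent numbers into the past measurements, each of which can force the sign of a different future output. The Borsuk–Ulam theorem [14] is used in the following form: every continuous map $z:\Sigma_n\to\mathbb R^n$ satisfies $z(\theta)=z(-\theta)$ for some $\theta$.

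### A. The case $T=1$, $L=2$

Here $\kappa^2=2N$ and $E=\alpha+\beta$. For $r>0$, set
$$c:=\sqrt{2N+r^2},\qquad d:=\sqrt{(N+r^2)/2}\le c,$$
and define
$$\phi(s):=\begin{cases}0&s\le-2d,\\ -(s+2d)^2&-2d\le s\le-d,\\ s^2-N-r^2&-d\le s\le c,\\ N+c^2-(2c-s)^2&c\le s\le2c,\\ N+c^2&s\ge2c.\end{cases}$$
Values and slopes agree at the junctions. Hence $\phi^{(1)}$ has Lipschitz constant 2, and
$$\phi(c)=N,\qquad\phi^{(1)}(c)=2c,\qquad|\phi|\le3N+r^2 .$$
This is a variant of the test signal in [4, Proposition 3.1]. It dips $r^2$ below the level $-N$, and thereby reaches the level $N$ with a larger slope.

In the remainder of this subsection, consider any differentiator (1) that achieves accuracy $E$ on the range $4N$. Let $k_0$ correspond to $\rho=0$.

**Lemma 2.** Let $r^2\le N$, $2c>E$, $\sigma\in\{-1,1\}$, and $k\ge\max\{k_0,3c\}$. If $|m_j-\sigma\phi(j-k+c)|\le N$ for $j=0,\dots,k$, then $\sigma y_k>0$.

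*Proof.* The signal $f(t)=\sigma\phi(t-k+c)$ satisfies $f(0)=f^{(1)}(0)=0$ and $|f|\le4N$. Replacing $m_j$ by $f(j)$ for $j>k$ gives an admissible pair and leaves $y_k$ unchanged. Since $f^{(1)}(k)=2\sigma c$, (2) yields $\sigma y_k\ge2c-E>0$. ∎

The dip becomes consistent with the measurements if they contain a matching bump. Let $\psi(s):=\max\{r^2-s^2,0\}$. For $n\in\mathbb N$, real $k$ and $q$, and $\theta\in[-1,1]^{n+1}$, define
$$\mu_\theta(t):=-\sum_{i=0}^n\theta_i\psi(t-x_i),\qquad x_i:=k+iq-c .\tag{4}$$
The next lemma shows that one bump of full height suffices, whatever the other bumps are.

**Lemma 3.** Suppose that
$$2r\le q,\qquad nq\le c-r .\tag{5}$$
Then:

a) $r^2\le N/4$, and $\mu_\theta(t)=0$ for $t\ge k$.

b) If $|\theta_i|=1$, then $|\mu_\theta(t)-\theta_i\phi(t-x_i)|\le N$ for all real $t\le k+iq$.

*Proof.* a) From (5), $c\ge3r$, so $2N=c^2-r^2\ge8r^2$. The last bump ends at $x_n+r\le k$.

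b) By symmetry, assume $\theta_i=1$. Write $s=t-x_i\le c$ and $\mu=\mu_\theta(t)$. The bumps do not overlap, so $|\mu|\le r^2\le N/4$.

If $s\le-d$, then $|\phi(s)|\le d^2\le5N/8$, and the claim follows.

If $-d<s\le c$, then $|s|\le c$, and the claim is equivalent to
$$s^2-c^2\le\mu\le s^2-r^2 .\tag{6}$$
For $|s|\le r$, this holds because $\mu=s^2-r^2$. For $|s|>r$, it is clear if $\mu=0$. Otherwise, $|t-x_j|<r$ for some $j\ne i$. By (5), the distance $D=|j-i|q$ lies in $[2r,c-r]$, and
$$|\mu|\le r^2-(|s|-D)^2=(|s|-D+r)(D+r-|s|).$$
Both factors lie in $(0,2r)$. The first is at most $|s|-r$, and the second is at most $c-|s|$. Therefore,
$$|\mu|\le2r(|s|-r)\le s^2-r^2,\qquad|\mu|\le2r(c-|s|)\le c^2-s^2,$$
which proves (6). ∎

**Lemma 4.** Let $1\le n<\underline n(E)$. There exist $k\in\mathbb N$ and measurement sequences $m^\theta$, depending linearly on $\theta\in[-1,1]^{n+1}$, whose states $z_k(\theta)$ have the following property: if $\theta_i=1$ and $\theta'_i=-1$ for some $i$, then $z_k(\theta)\ne z_k(\theta')$.

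*Proof.* Let $q=\lfloor\beta-\alpha\rfloor+1$. The hypothesis gives $nq<\lceil\alpha\rceil$, and hence $nq<\alpha$ because $nq$ is an integer.

At $r=(\beta-\alpha)/2$, (3) gives $2c=E$ and $c-r=\alpha$, so both inequalities in (5) are strict. Fix a slightly larger $r$. Then (5) still holds, and $2c>E$.

Choose an integer $k\ge\max\{k_0,3c\}$ and set $m^\theta_j=\mu_\theta(j)$. By Lemma 3, Lemma 2 applies at step $k+iq$ and gives
$$y_{k+iq}(\theta)>0>y_{k+iq}(\theta').\tag{7}$$
Both measurement sequences vanish from step $k$ on. Equal states at step $k$ would thus produce equal outputs at step $k+iq$, contradicting (7). ∎

Now suppose that the differentiator has $n<\underline n(E)$ states. The map $\theta\mapsto z_k(\theta)$ of Lemma 4 is continuous, so $z_k(\theta)=z_k(-\theta)$ for some $\theta\in\Sigma_n$. Some component of this $\theta$ equals $\pm1$, which contradicts Lemma 4. Hence $n^*(E)\ge\underline n(E)$.

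### B. The case of general $L,N,T$

The substitution
$$\tilde f(t)=\frac{2f(Tt)}{LT^2},\qquad\tilde m_k=\frac{2m_k}{LT^2},\qquad\tilde y_k=\frac{2y_k}{LT}\tag{8}$$
leads to sampling period 1, derivative bound 2, and noise bound $\kappa^2/2$. It preserves $\kappa$, $\alpha$, $\beta$, $R/N$, and the memory of the differentiator. The lower bound in item a) thus holds in general. The upper bound is attained by Algorithm 1.

For item b), one of $\alpha,\beta$ is an integer. Hence $\lfloor\beta-\alpha\rfloor+1=b-a+1=:q$, and the claim follows from $b/q<a/q+1$.

For item d), fix $C>2$ and let $E=C\sqrt{NL}$. Then $\alpha/\kappa<\beta/\kappa$ are the solutions of $x+1/x=C$ and do not depend on $T$. As $T\to0$, one has $\kappa\to\infty$. Thus $[\alpha,\beta]$ eventually contains an integer, so that $E\ge h_o(K)$, and
$$\frac{a}{\lfloor\beta-\alpha\rfloor+1}\to\lambda,\qquad\frac{b}{b-a+1}\to\lambda+1,\qquad\lambda:=\frac{\alpha}{\beta-\alpha}.$$
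Moreover,
$$\lambda(\lambda+1)=\frac{\alpha\beta}{(\beta-\alpha)^2}=\frac1{C^2-4}.$$
If $C^2<4+1/(n(n+1))$, then $\lambda>n$, and item a) gives $E_n\ge E$ for small $T$. If $n\ge2$ and $C^2>4+1/(n(n-1))$, then $\lambda+1<n$, and item a) gives $E_n\le E$ for small $T$. This proves item d).

For item c), the solutions of $h_o(\ell)=h_o(K)$ are $K$ and $\kappa^2/K$. If $\kappa^2<K(K+1)$, they differ by less than one. Then $a=b=K$, and both bounds in item a) equal $K$.

### C. The case $\kappa^2=K(K+1)$

For $E=h_o(K)$, now $\alpha=K$ and $\beta=K+1$, and item a) gives
$$\lceil K/2\rceil\le n^*(E)\le\lfloor K/2\rfloor+1 .$$
It remains to exclude $n$ states when $K=2n$. This requires examining two consecutive updates.

Normalize by (8), so that $E=2K+1$ and $N=K(K+1)/2\ge3$. Suppose that a differentiator with $n=K/2$ states achieves $E$, and let $k_1:=\max\{k_0,3K+3\}$.

**Lemma 5.** Let $k\ge k_1$, $|m_j|\le1$ for all $j$, $m_k=0$, and $m_{k-K}=m_{k-K-1}=-u\ne0$. Then $uy_k>0$.

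*Proof.* Assume $u>0$; the other case is symmetric. First take $r=1/2$, so that $c=K+1/2$ and $d^2=N/2+1/8$. Then $\phi(c-\ell)=-N$ for $\ell\in\{K,K+1\}$. For any other $\ell\in\mathbb N$, the point $s=c-\ell$ falls into one of three cases:

- If $3/2\le s\le K-1/2$, then $-N+2\le\phi(s)\le N-2K$.
- If $-d\le s\le-3/2$, then $-N+2\le\phi(s)\le0$.
- If $s<-d$, then $|\phi(s)|\le d^2\le N-11/8$.

In all three, $|\phi(c-\ell)|<N-1$.

The values $\phi(c-\ell)$ depend continuously on $r$ and vanish for $\ell\ge3c$. Hence there is $r>1/2$ with $c\le K+1$ and $r^2\le N$ such that these strict inequalities persist and $|\phi(c-\ell)+N|\le u$ for $\ell\in\{K,K+1\}$. Together with $\phi(c)=N$, this gives $|m_{k-\ell}-\phi(c-\ell)|\le N$ for $\ell=0,\dots,k$. Since $2c>E$, Lemma 2 applies. ∎

Let $z^0_j$ denote the states produced by zero measurements. We claim that
$$F_j(z_j^0,u)=z^0_{j+1}\quad\text{for all }j\ge k_1,\ |u|\le1 .\tag{9}$$
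For $\theta\in\Sigma_n$, set
$$m_{j-K+2i}=m_{j-K+2i+1}=-\theta_i\quad(0\le i<n),\qquad m_j=\frac{1+\theta_n}{2}\,u,$$
and let all other measurements be zero. By the Borsuk–Ulam theorem, some $\theta$ and $-\theta$ produce the same state $z_{j+1}$, and hence the same outputs from step $j+1$ on.

If $\theta_i\ne0$ for some $i<n$, Lemma 5 would give outputs of opposite signs at step $j+2i+1$. Therefore $\theta_0=\dots=\theta_{n-1}=0$ and $\theta_n=\pm1$. The two sequences are then the zero sequence and the single pulse $m_j=u$, which proves (9).

Finally, consider the two sequences with $m_j=m_{j+1}=1$ and with $m_j=m_{j+1}=-1$, both zero elsewhere. Applying (9) twice shows that both lead to the state $z^0_{j+2}$. Yet by Lemma 5, their outputs at step $j+K+1$ have opposite signs. This contradiction completes the proof of item c). ∎

## V. Proof of Theorem 2

Normalize again by (8). Then $\sqrt{NL}=\kappa$, $N=\kappa^2/2$, and $E=2\kappa(1+p^{-2})$. For $\kappa\le\ell\le\kappa+\kappa/p$,
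$$h_o(\ell)=2\kappa+\frac{(\ell-\kappa)^2}{\ell}\le2\kappa+\frac{\kappa}{p^2}.\tag{10}$$
This interval contains an integer because $p\le\kappa$. Hence $E\ge h_o(K)$.

### A. The lower bound

From (3), $\beta-\alpha=(\kappa/p)\sqrt{8+4/p^2}\le3\kappa/p$. It follows that $\lfloor\beta-\alpha\rfloor+1\le4\kappa/p$ and $\alpha\ge\kappa-3\kappa/(2p)$. Thus
$$\underline n(E)\ge\frac{p-3/2}{4}>1 .$$
Lemma 4 does not use continuity. Applied with $n=\underline n(E)-1$, it shows that the $2^{\underline n(E)}$ vertices of the cube produce pairwise distinct states. Hence $B^*(E,R)\ge\underline n(E)$.

### B. The finite-state differentiator

The construction subtracts a parabola from the retained samples, rounds the results, and keeps only their upper convex hull. Let
$$q:=\lfloor\kappa/p\rfloor,\qquad\delta:=N/p^2,$$
so that $pq\le\kappa<2pq$.

A *record* is started at every step $\tau$ that is a multiple of $2pq$. It is part of $z_k$ for $\tau<k\le\tau+4pq$, so at most two records are present at a time. At step $k$, let $X:=\lfloor(k-1-\tau)/q\rfloor<4p$. The record consists of the least concave function $H$ on $[0,X]$ satisfying $H(j)\ge u_j$, where
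$$u_j:=\Big\lceil\frac{m_{\tau+jq}-(jq)^2}{\delta}\Big\rceil,\qquad j=0,\dots,X .$$
When $u_{X+1}$ arrives, the new function is the least concave majorant of the old one and the point $(X+1,u_{X+1})$. The record can thus be updated exactly, without storing the individual $u_j$.

For an admissible pair, define
$$g(s):=\frac{f(\tau+sq)-(sq)^2+N}{\delta}+1 .$$
Since $q^2/\delta\le2$, one has $-8\le g^{(2)}\le0$ almost everywhere. Moreover, $g(j)-2p^2-1\le u_j\le g(j)$. As $g$ is a concave majorant of the points,
$$H\le g\ \text{ on }[0,X],\qquad H(j)\ge g(j)-2p^2-1\ \text{ for }j=0,\dots,X.\tag{11}$$
Consequently, $\tilde m_j:=\delta H(j)+(jq)^2$ satisfies $|\tilde m_j-f(\tau+jq)|\le N+\delta$.

For $k>2pq$, the older record has $k-\tau>2pq>\kappa$. The index $j=\lfloor(k-\tau-\kappa)/q\rfloor$ therefore lies in $\{0,\dots,X\}$, and its lag $\ell=k-\tau-jq$ lies in $[\kappa,\kappa+q)$. Set $y_k:=(m_k-\tilde m_j)/\ell$; earlier outputs are set to zero. By Lemma 1 and (10), for $k>2pq$,
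$$|y_k-f^{(1)}(k)|\le2\kappa+\frac\kappa{p^2}+\frac{\kappa}{2p^2}\le E .$$

### C. The number of records

**Lemma 6.** For fixed $X<4p$, the admissible pairs with $|f|\le R$ produce at most $2^{25p}(3p^2R/N)^2$ different functions $H$.

*Proof.* Each of the integers $H(0)=u_0$ and $H(X)=u_X$ takes at most $2(R+N)/\delta+2\le3p^2R/N$ values. Fix both. If $X=0$, nothing remains to be counted, so let $X\ge1$.

Let $\Lambda$ be the affine function that agrees with $H$ at $0$ and $X$. The function $g$ exceeds its own chord over $[0,X]$ by at most $X^2\le16p^2$. By (11), therefore,
$$0\le H-\Lambda\le18p^2+1 .$$
Being concave and zero at both ends, $H-\Lambda$ has total variation at most $36p^2+2$. With $w:=\lfloor(u_X-u_0)/X\rfloor$, the function $H(s)-ws$ has total variation at most $36p^2+2+4p\le37p^2$.

The graph of $H(s)-ws$ is a concave polygonal chain with integer vertices. Its maximal edges have distinct slopes, so the chain is determined by the *set* of its edge vectors $(\xi,\zeta)\in\mathbb N\times\mathbb Z$. Give such a vector the weight $\xi+|\zeta|/(6p)$. The total weight of the set is at most $4p+37p/6=61p/6$. The number of sets with at most this weight is bounded by
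$$e^{61p/6}\prod_{(\xi,\zeta)\in\mathbb N\times\mathbb Z}\big(1+e^{-\xi-|\zeta|/(6p)}\big)\le\exp\Big(\frac{61p}{6}+\frac{12p+1}{e-1}\Big).$$
For $p\ge6$, the right-hand side is at most $e^{17.3p}<2^{25p}$. ∎

At each step, at most $2^{50p}(3p^2R/N)^4$ pairs of records can thus occur. Label them by the elements of one finite set $Z$, and define $F_k$ and $G_k$ arbitrarily at arguments that no admissible pair with $|f|\le R$ reaches. This gives the upper bound in Theorem 2. ∎

## VI. Comparisons

This section relates the bounds to the two observers and the numerical parameters considered in [3].

### A. Linear high-gain differentiator

The optimally tuned two-state observer with identical eigenvalues has asymptotic accuracy $4e^{-1/2}\sqrt{NL}\approx2.43\sqrt{NL}$ [1], [3]. With two states and a counter, Algorithm 1 approaches $(3/\sqrt2)\sqrt{NL}\approx2.12\sqrt{NL}$ as $T\to0$. By Theorem 1d), no two-state differentiator can improve on $(5/\sqrt6)\sqrt{NL}\approx2.04\sqrt{NL}$ in this limit, and Algorithm 1 approaches that value with three states.

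### B. Robust exact sliding-mode differentiator

In continuous time, an exact differentiator such as that of [2] has worst-case error at least $2\sqrt{2NL}\approx2.83\sqrt{NL}$, regardless of its memory [4, Proposition 3.3]. Exactness thus costs at least 41% in worst-case accuracy. The restriction to two states costs between 2.0% and 6.1%, provided that $N$ is known and a clock is available.

### C. Numerical values

For $L=1$ and $N=T=10^{-2}$, one has $\kappa=K=20$ and $h_o(K)=0.2$. By Theorem 1a), $n$ states do not suffice if some $q\in\mathbb N$ satisfies $\beta-\alpha<q$ and $nq<\alpha$. In view of (3), this yields
$$E_n\ge\min\Big\{h_o(nq),\ \sqrt{4NL+(qLT/2)^2}\Big\}\quad\text{whenever }nq<\kappa .$$
The table lists this bound, rounded down, and the accuracy guaranteed by Algorithm 1, rounded up.

| States $n$ | Lower bound | $q$ in the bound | Algorithm 1 | Lags $a$ to $b$ |
|---|---|---|---|---|
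| 2 | 0.20396 | 8 | 0.21143 | 15 to 28 |
| 3 | 0.20155 | 5 | 0.20334 | 17 to 24 |
| 5 | 0.20056 | 3 | 0.20112 | 18 to 22 |
| 7 | 0.20024 | 2 | 0.20027 | 19 to 21 |
| 19 | 0.20006 | 1 | 0.20024 | 20 to 21 |

The optimal value 0.2 requires all 20 states, but five states come within 0.6% of it. Unlike the linear programs of [3], Algorithm 1 does not return an error bound that adapts to the measurements.

## VII. Conclusion

The least number of continuously updated states needed for the best worst-case accuracy was determined for every sampling period. It grows like $1/T$, so no such observer of fixed dimension remains optimal under fast sampling. In that regime, a relative loss $\varepsilon$ reduces the requirement to $(8\varepsilon)^{-1/2}+O(1)$ states or, on a bounded range, to order $\varepsilon^{-1/2}$ bits. The remaining gap of one state in Theorem 1d) and the sharp constant in Theorem 2 are left open.

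## Appendix

To prove Remark 1, suppose that $n<\underline n(E)$, and take $k$ and $m^\theta$ from the proof of Lemma 4. Inequality (7) holds for all solutions of the inclusion.

Cellina's approximate selection theorem [15, Section 1.12] states that an upper semicontinuous map between Euclidean spaces with nonempty convex values admits, for each $\nu\in\mathbb N$, a continuous function whose graph lies within distance $1/\nu$ of its graph. Replace $F_0,\dots,F_{k-1}$ by such functions. The Borsuk–Ulam theorem gives $\theta^\nu\in\Sigma_n$ for which the approximate trajectories driven by $m^{\theta^\nu}$ and $m^{-\theta^\nu}$ meet at step $k$.

Each $F_j$ maps bounded sets to bounded sets and has a closed graph. The approximate trajectories up to step $k$ are therefore bounded uniformly in $\nu$. Along a subsequence, $\theta^\nu\to\theta\in\Sigma_n$, and the trajectories converge to solutions for $m^\theta$ and $m^{-\theta}$ that meet at step $k$. Both inputs vanish from then on, so these solutions can be continued identically. This contradicts (7). ∎
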